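# THE NUMBER OF RANK EVALUATIONS NEEDED TO RUN THE AUGMENTING-PATH ALGORITHM FOR INDEPENDENT FLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract** Fujishige's algorithm for a maximum independent flow repeatedly saturates a path with the fewest arcs in an auxiliary network. We ask how many evaluations of the rank functions are needed to produce a run of this algorithm, from the zero flow, on a network with $n$ vertices and integer data. Ties may be broken in any way, and the auxiliary networks need not be built. We prove two things. (1) A deterministic procedure needs $\Omega(n^2)$ times as many evaluations as the minimization of a submodular function on $\lfloor n/12\rfloor$ elements. A randomized procedure needs $\Omega(n^3)$ evaluations, even for polynomially bounded data. (2) If the data are at most $K$, a run can be produced by submodular minimizations on ground sets of total size $O(n^3\log n\log K)$. Hence, for deterministic procedures and polynomially bounded integer data, the exponent of the number of evaluations is exactly two more than that of submodular minimization.

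## 1. Introduction

An independent flow is a flow in a capacitated network whose supplies are constrained by one polymatroid and whose demands are constrained by another. Fujishige [4] finds a maximum independent flow by his Algorithm (I'), which augments along paths with the fewest arcs in an auxiliary network. This algorithm is also the zero-cost case of his primal-dual algorithm and the first step of his primal algorithm. The cost of obtaining the auxiliary networks is set aside in [4] by an assumption. We shall determine how far this cost can be reduced when the polymatroids are given by oracles for their rank functions.

Each capacity that a polymatroid contributes to the auxiliary network is the minimum of a submodular function. For polymatroid intersection on $n$ elements, the lexicographic rule of Schönsleben [11] and Lawler and Martel [10] makes $O(n^3)$ augmentations and computes $O(n^5)$ such minima. Tardos, Tovey and Trick [12] reduced the number of minima to $O(n^4)$, and Fujishige and Zhang [5] to $O(n^3)$ by giving up augmenting paths. These bounds hold for real data. By contrast, the min-max formula of [4] gives the maximum flow *value* by a single minimization, for which $O(n^2\log n)$ evaluations suffice [9].

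We know of no earlier lower bound for running the algorithm beyond those for a single minimization. A deterministic minimization needs $\Omega(n\log n)$ evaluations [1], and $\binom n2$ if the empty set and the ground set are excluded [7]. Zadeh's networks with $\Omega(n^3)$ augmentations [14] need no oracle at all.

We first construct networks on which every run, however its ties are broken, solves $\Omega(n^2)$ unrelated minimization problems. Next, for integer data at most $K$, we give an implementation whose minimizations have total size $O(n^3\log n\log K)$. The corresponding total for [12] is $O(n^5)$. For deterministic procedures and polynomially bounded integer data, the results are as follows, where $\sigma\in[1,2]$ is the exponent of the number of evaluations needed for submodular minimization.

| Task | Exponent of the number of evaluations |
|---|---|
| find the maximum flow value | at most $\sigma$ (by [4]) |
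| produce some run of Algorithm (I') | exactly $\sigma+2$ |
| produce some run with all its auxiliary networks | at least $\sigma+4$ |

Several ingredients are borrowed. Placing a submodular function on a slice of a larger cube, with a compensating cardinality term, is a device of [1]. Hiding information at the bases of a uniform matroid is familiar from matroid oracle bounds [8], and the two long paths in our network come from [14]. The implementation uses phases and dead ends as in [2] and [12], a fixed order as in [10] and [11], and bisection of nested minimizers as in parametric minimization (cf. [6] and [13]).

## 2. Definitions

We recall what is needed from [4]. Let $(E,\rho)$ be a polymatroid and $x$ an independent vector. The sets $A$ with $x(A)=\rho(A)$ are closed under union and intersection. The largest is $\mathrm{sat}(x)$, and the smallest containing a given $v\in\mathrm{sat}(x)$ is $\mathrm{dep}(x,v)$. Put

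$$c^+(x,v)=\min\{\rho(A)-x(A)\mid v\in A\},\tag{2.1}$$

$$\tilde c(x,v,u)=\min\{\rho(A)-x(A)\mid v\in A,\ u\notin A\}.\tag{2.2}$$

Write $\chi$ for characteristic vectors. For $v\in\mathrm{sat}(x)$, the number $\tilde c(x,v,u)$ is the largest $d$ such that $x+d(\chi_v-\chi_u)$ is independent. It is at most $x(u)$, and it is positive exactly when $u\in\mathrm{dep}(x,v)$.

A *network* consists of a capacitated directed graph without parallel arcs on a set $V$ of $n$ vertices, together with polymatroids $(V_1,\rho_1)$ and $(V_2,\rho_2)$ on disjoint subsets of $V$. A flow is *independent* if its supply vector $s$ on $V_1$ and its demand vector $t$ on $V_2$ are independent, and it is conserved elsewhere. The *data* are the ranks and the arc capacities. They are integers throughout.

The *auxiliary network* of an independent flow has the vertex set $\bar V=V\cup\{s^*,t^*\}$. Its *ordinary arcs* are the usual residual arcs. Its *exchange arcs* are as follows, arcs of capacity zero being omitted.

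- For $u,v\in V_1$: the arc $(s^*,v)$ of capacity $c_1^+(s,v)$, the arc $(v,s^*)$ of capacity $s(v)$, and, if $v\in\mathrm{sat}_1(s)$, the arc $(u,v)$ of capacity $\tilde c_1(s,v,u)$.
- For $u,v\in V_2$: the arc $(u,t^*)$ of capacity $c_2^+(t,u)$, the arc $(t^*,u)$ of capacity $t(u)$, and, if $u\in\mathrm{sat}_2(t)$, the arc $(u,v)$ of capacity $\tilde c_2(t,u,v)$.

A step of Algorithm (I') takes a path from $s^*$ to $t^*$ with the fewest arcs and sends along it the least capacity of its arcs. This amount is the *step length*, and the new flow is independent [4, Corollary]. A *run* is a list of paths and step lengths that the algorithm can produce, starting from the zero flow and ending when no path remains. Every run is finite, since the data are integers.

An *implementation* is any procedure which, given the graph, the capacities, a bound on the data and oracles for $\rho_1,\rho_2$, outputs some run. It may evaluate the ranks on any sets and may choose whichever run is cheapest for it.

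Let $\mu(m,K)$ be the least worst-case number of evaluations with which a deterministic procedure finds the minimum value of a submodular function $F:2^{\{1,\dots,m\}}\to\{0,\dots,K\}$.

**Lemma 1.** For $m,K\ge1$, the largest minimizer of such a function $F$, and its value, can be found with $\mu(m,5m^3K)$ evaluations.

*Proof:* The submodular function

$$F'(X)=1+m^2\big((m+1)F(X)+m-|X|\big)+|X|(m-|X|)$$

has values in $\{1,\dots,5m^3K\}$. Its only minimizer is the largest minimizer $X^*$ of $F$. The last term gives a slack of at least $2$ in the submodular inequality for incomparable sets, so $F'$ remains submodular if $F'(X^*)$ is lowered by one. A procedure that finds the minimum value of $F'$ must therefore evaluate $X^*$, which is then the best set evaluated. Q.E.D.

We use two published bounds. Jiang [9] minimizes a submodular function on $m$ elements with $O(m^2\log m)$ evaluations, in exponential time. Chakrabarty, Graur, Jiang and Sidford [1, Theorem 1.1] show that finding a minimizer deterministically needs $\frac m2\log_2\frac m4$ evaluations, by means of a finite family of rational-valued functions. With Lemma 1, these give

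$$\mu(m,K)=O(m^2\log m)\ \text{ uniformly in }K,\qquad \sup_K\mu(m,K)=\Omega(m\log m).\tag{2.3}$$

## 3. A Family of Polymatroids

Fix integers $k\ge2$ and $K\ge1$. Let $P$, $Q$, $C=\{c_1,\dots,c_k\}$ and $M$ be disjoint sets of $k$ elements each, and put

$$D=P\cup Q\cup C,\quad E=D\cup M,\quad \Delta=k(K+1),\quad w=(k+3)\Delta,\quad \lambda=2k\Delta.$$

For $S\subseteq D$ write $j(S)=|S\cap Q|$, and define

$$\mathcal S=\{S\subseteq D\mid |S|=k+1,\ |S\cap C|=1,\ 1\le j(S)\le k-1\}.\tag{3.1}$$

For each $S\in\mathcal S$ choose an arbitrary submodular function $F_S:2^M\to\{0,\dots,K\}$. No relation among these functions is assumed. Put

$$\delta_S(X)=(K+1)j(S)-F_S(X),\qquad \delta_S=(K+1)j(S)-\min F_S,\tag{3.2}$$

and let $\delta_S(X)=\delta_S=0$ for $S\notin\mathcal S$. Then $0\le\delta_S(X)<\Delta$, and

$$(K+1)(j(S)-1)<\delta_S\le(K+1)j(S)\qquad(S\in\mathcal S).\tag{3.3}$$

Write $z^+=\max(z,0)$. For $S\subseteq D$ and $X\subseteq M$, define

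$$\begin{aligned}g(S\cup X)={}&w\min(|S|,k+1)+\Delta(k+1-|S|)^+|X|\\&+\Delta(|S|-k-1)^+(k-|X|)-\delta_S(X),\end{aligned}\tag{3.4}$$

and let $\rho(A)=g(A)+\lambda|A|$. One evaluation of $\rho$ requires at most one value of one function $F_S$.

**Lemma 2.** $(E,\rho)$ is a polymatroid.

*Proof:* We have $\rho(\emptyset)=0$, and (3.4) can be rewritten as

$$g(S\cup X)=w|S|-3\Delta(|S|-k-1)^++\Delta(k+1-|S|)|X|-\delta_S(X).\tag{3.5}$$

For $A=S\cup X$ and distinct $e,e'\notin A$, we show that the second difference $g(A+e+e')+g(A)-g(A+e)-g(A+e')$ is nonpositive.

(i) Let $e,e'\in D$. If $|S|=k$, the first three terms of (3.5) contribute $-3\Delta$ and the last contributes at most $2\Delta$. Otherwise the first three contribute $0$, and the last contributes at most $0$ because $S+e,S+e'\notin\mathcal S$.

(ii) Let $e\in D$ and $e'\in M$. The first three terms contribute $-\Delta$. The last contributes at most $\Delta$, because at most one of $S$ and $S+e$ is in $\mathcal S$.

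(iii) Let $e,e'\in M$. The second difference is that of $F_S$, or zero if $S\notin\mathcal S$.

Finally, (3.5) shows that adding an element of $D$ lowers $g$ by at most $\Delta$, and adding an element of $M$ lowers it by at most $2k\Delta$. Hence $\rho$ is monotone. Q.E.D.

For a vector $y$ on $D$ with $y(D)=w(k+1)$, let $x_y$ be the vector equal to $\lambda+y$ on $D$ and to $\lambda$ on $M$. Define

$$\Pi=\{y\mid 0\le y\le w,\ \ y(D)=w(k+1),\ \ y(D-S)\ge\delta_S\ (S\in\mathcal S)\}.\tag{3.6}$$

Thus $\Pi$ is a scaled base polytope of a uniform matroid in which the vertex $w\chi_S$ has been cut off to the depth $\delta_S$.

**Lemma 3.** The vector $x_y$ is independent if and only if $y\in\Pi$. In that case $\mathrm{sat}(x_y)=E$.

*Proof:* We have $\rho(S\cup X)-x_y(S\cup X)=g(S\cup X)-y(S)$. By (3.4), the minimum of this over $X$ is

$$w\min(|S|,k+1)-\delta_S-y(S).$$

Nonnegativity for singletons and their complements is equivalent to $0\le y\le w$, and this implies nonnegativity for all $S\notin\mathcal S$. The sets in $\mathcal S$ give the remaining inequalities of (3.6). Lastly, $g(E)=w(k+1)$, so $x_y(E)=\rho(E)$. Q.E.D.

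**Lemma 4.** Let $y\in\Pi$, and let $S\subseteq D$ satisfy $|S|=k+1$, $|S\cap C|=1$, $j(S)\le k-2$ and

$$y(D-S)\le(K+1)j(S).\tag{3.7}$$

For $p\in S\cap P$ and $q\in Q-S$, the set $S'=S-p+q$ is in $\mathcal S$, and

$$\tilde c(x_y,q,p)=y(D-S')-\delta_{S'}.\tag{3.8}$$

*Proof:* Let $d\ge0$ be the right-hand side of (3.8), and put $y'=y+d(\chi_q-\chi_p)$. A longer move violates the inequality of $S'$ in (3.6). By Lemma 3, it therefore suffices to show that $y'\in\Pi$.

Put $\varepsilon=y(D-S)$. By (3.3) and (3.7), $\varepsilon<\delta_{S'}$. Since $y(D-S')=\varepsilon-y(q)+y(p)$, we get

$$y'(p)=\delta_{S'}-\varepsilon+y(q)>0,\qquad y'(q)=y(p)+\varepsilon-\delta_{S'}<w.$$

Hence $0\le y'\le w$. Moreover,

$$\sum_{e\in S'}(w-y'(e))=y'(D-S')=\delta_{S'}<\Delta.$$

Any other $S''\in\mathcal S$ omits an element of $S'$, so $y'(D-S'')>w-\Delta>\delta_{S''}$. Q.E.D.

## 4. Network Associated with the Polymatroids

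For $i=1,\dots,k$ put

$$B_{2i-2}=P+c_i,\qquad B_{2i-1}=Q+c_i,$$

and let $y_l=w\chi_{B_l}$. No $B_l$ belongs to $\mathcal S$, so every $y_l$ lies in $\Pi$. For $1\le l\le2k-1$ put $P_l=B_{l-1}-B_l$ and $Q_l=B_l-B_{l-1}$. When $l$ is odd, $P_l=P$ and $Q_l=Q$.

The network has $12k-2$ vertices: the elements of $E$, and $a_i,b_i$ for $0\le i\le4k-2$. Its arcs are

- $(e,b_0)$ for $e\in E$, of capacity $x_{y_0}(e)$;
- $(a_{2l},p)$ for $p\in P_l$ and $(q,b_{2l})$ for $q\in Q_l$, of capacity $w$, called the arcs of *index* $l$;
- $(a_{i-1},a_i)$ and $(b_i,b_{i-1})$ for $1\le i\le4k-2$, of capacity $\Lambda$.

Here $\Lambda$ is one more than the sum of the capacities of the first two kinds. The polymatroids are given by

$$V_1=E+a_0,\quad \rho_1(A)=\rho(A\cap E)+\Lambda|A\cap\{a_0\}|,\qquad V_2=\{b_0\},\quad\rho_2(V_2)=\Lambda.\tag{4.1}$$

Let $\mathcal N(k,K)$ be the family of these networks as the functions $F_S$ vary. Its members have the same graph and capacities, and their data are $O(k^4K)$. By the choice of $\Lambda$, a capacity or rank equal to $\Lambda$ never limits a step.

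**Lemma 5.** Every run on a network of $\mathcal N(k,K)$ consists of stages $0,1,\dots,2k-1$. At the end of stage $l$, the supply vector on $E$ is $x_{y_l}$. For $l\ge1$, every path of stage $l$ has the form

$$s^*,a_0,\dots,a_{2l},\,p,\,q,\,b_{2l},\dots,b_0,t^*\qquad(p\in P_l,\ q\in Q_l).\tag{4.2}$$

*Proof:* No path has fewer than three arcs, and those with three arcs have the form $s^*,e,b_0,t^*$. Since $x_{y_0}$ is independent, such a path exists until all the arcs $(e,b_0)$ are full. This is stage $0$.

Suppose now that these arcs and all arcs of index less than $l$ are full, that the arcs of index greater than $l$ are empty, and that the supply vector on $E$ is $x_y$ with $y\in\Pi$. By flow conservation, $(a_{2l},p)$ has residual capacity $y(p)-y_l(p)$, and $(q,b_{2l})$ has residual capacity $y_l(q)-y(q)$. Outside $P_l\cup Q_l$ we have $y=y_l$.

Assume that $y\ne y_l$. Choose $q$ with $y(q)<y_l(q)$, and let $A=\mathrm{dep}(x_y,q)$. Since $x_y(A)=\rho(A)\ge x_{y_l}(A)$, some $p\in A\cap D$ has $y(p)>y_l(p)$. Thus a path (4.2) exists. It has $4l+5$ arcs.

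Since $E$ is saturated, every path starts with $(s^*,a_0)$. It first enters $E$ by an arc $(a_{2i},p)$ and last leaves $E$ by an arc $(q,b_{2i'})$, where $i,i'\ge l$. It therefore has at least $2i+2i'+4$ arcs besides those between $p$ and $q$. If it has at most $4l+5$ arcs, then $i=i'=l$. As $P_l\cap Q_l=\emptyset$, it must have the form (4.2).

A step along (4.2) preserves our suppositions. When $y=y_l$, they hold with $l+1$ in place of $l$. After stage $2k-1$ no path remains. Q.E.D.

**Lemma 6.** From any run on a network of $\mathcal N(k,K)$ one can read off, without any evaluation, $k(k-1)$ distinct sets $S\in\mathcal S$ together with the values $\min F_S$.

*Proof:* Consider stage $2i-1$. The arcs of this index on a path (4.2) have residual capacities $y(p)$ and $w-y(q)$. By Lemma 3, both are at least $\tilde c(x_y,q,p)$, which is therefore the step length.

We follow the stage while maintaining a set $S$ that satisfies (3.7). Initially $S=P+c_i$, and both sides of (3.7) are zero. Call a step *long* if $p\in S$ and $q\notin S$. Any other step does not increase $y(D-S)$, and we leave $S$ unchanged.

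At a long step with $j(S)\le k-2$, replace $S$ by $S-p+q$. By Lemma 4, the new vector and the new set satisfy

$$y(D-S)=\delta_S.\tag{4.3}$$

Hence (3.7) is preserved, by (3.3). Also, (4.3) and (3.2) give $\min F_S$.

As long as $j(S)\le k-2$, we have $y(D-S)<w\le y_{2i-1}(D-S)$, so the stage has not ended. The stage therefore yields one set for each of $j(S)=1,\dots,k-1$. These sets contain $c_i$, so different stages yield different sets. Q.E.D.

## 5. Lower Bounds

**Theorem 1.** Every deterministic implementation makes at least $k(k-1)\,\mu(k,K)$ evaluations on some network of $\mathcal N(k,K)$. In particular, if the size of the data is unrestricted, it needs $\Omega(n^3\log n)$ evaluations on networks with $n$ vertices.

*Proof:* For a single function, an adversary can answer each query so that the worst-case number of evaluations still needed falls by at most one. After fewer than $\mu(k,K)$ queries, its answers are then consistent with two functions having different minima. Use a separate adversary for each $F_S$, and answer the evaluations of $\rho_1$ through (3.4) and (4.1). By Lemma 2, every combination of consistent functions gives a network of the family.

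The output is a run for any such network, so it specifies $k(k-1)$ minima as in Lemma 6. If fewer than $k(k-1)\mu(k,K)$ evaluations were made, one of these functions received fewer than $\mu(k,K)$ queries. Replace it by a consistent function with another minimum. The output is unchanged, but by Lemma 6 it is no longer a run. This is a contradiction.

The last assertion follows from (2.3), on taking $k=\lfloor n/12\rfloor$ and adding isolated vertices. Q.E.D.

**Corollary.** A deterministic implementation which also outputs every auxiliary network of its run, with the capacities, makes at least $k^4\mu(k,K)/3$ evaluations on some network of $\mathcal N(k,K)$.

*Proof:* In the proof of Lemma 6, consider a moment at which $j(S)=j\le k-2$. By Lemma 4, the auxiliary network determines $\min F_{S'}$ for $(k-j)^2$ sets $S'$ with $c_i\in S'$ and $j(S')=j+1$. In all, at least $k(2^2+\dots+k^2)\ge k^4/3$ minima are determined. The argument of Theorem 1 now applies. Q.E.D.

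A randomized implementation might abandon the functions that look difficult and steer the run toward easy ones. The next proof allows for this.

**Theorem 2.** Let $k\ge3$. A randomized procedure which makes at most $k^2(k-1)/100$ evaluations outputs a run with probability less than $1/2$ on some network of $\mathcal N(k,k^2)$. Thus $\Omega(n^3)$ evaluations are needed even when the data are $O(n^6)$.

*Proof:* Identify $M$ with $\{1,\dots,k\}$. Let $I(X)$ be the number of pairs $i<i'$ with $i\notin X$ and $i'\in X$. Every second difference of $I$ equals $-1$, and $I$ vanishes exactly on the initial segments of $M$.

Take independent bits $\xi_{S,l}$ $(S\in\mathcal S,\ 1\le l\le k)$, each equal to $1$ with probability $1/k$. Let $F_S=1+I$, except that

$$F_S(\{1,\dots,l\})=1-\xi_{S,l}\qquad(1\le l\le k).\tag{5.1}$$

At most one of $X+e$ and $X+e'$ is an initial segment, so $F_S$ is submodular. Its values lie in $\{0,\dots,k^2\}$. Its minimum is $0$ if one of its bits is $1$, and is $1$ otherwise.

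Fix the random choices of the procedure, and put $T=k(k-1)$. Each evaluation reveals at most one bit. The expected number of revealed ones is thus at most $T/100$, and with probability at least $0.96$ it is at most $T/4$. Also, at most $T/50$ functions have more than $k/2$ bits revealed.

To be a run, the output must specify $T$ minima as in Lemma 6. In the event just described, at least $T/2$ of these belong to functions with no revealed one and at least $k/2$ unrevealed bits. Given the answers received, these minima are independent. Each equals $1$ with a probability between $(1-1/k)^k\ge1/4$ and $e^{-1/2}<3/4$. The probability of success is therefore at most

$$0.04+(3/4)^{T/2}<1/2.$$

Averaging over the random choices of the procedure proves the theorem. Q.E.D.

The functions (5.1) also show that

$$\mu(k,k^2)\ge k,\tag{5.2}$$

since all $k$ bits must be read when they are all zero.

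## 6. Fundamental Properties of a Phase

We turn to the upper bound, and consider an arbitrary network. Given an independent flow, define $h=h_1+h_2$ on the subsets of $\bar V$ by

$$h_1(A)=\begin{cases}\rho_1(A\cap V_1)-s(A\cap V_1)&(s^*\notin A),\\ s(V_1-A)&(s^*\in A),\end{cases}\qquad
h_2(A)=\begin{cases}\rho_2(V_2-A)-t(V_2-A)&(t^*\in A),\\ t(V_2\cap A)&(t^*\notin A).\end{cases}\tag{6.1}$$

Let brackets denote truth values. The function $h_1$ differs by a modular function from $[s^*\notin A]\,\rho_1(A\cap V_1)$, which is submodular because $\rho_1$ is monotone and submodular. The same argument applies to $h_2$ after complementation. Thus $h$ is submodular and nonnegative, and $h(\emptyset)=h(\bar V)=0$.

For any function with these properties, call a set of value zero *tight*. Tight sets are closed under union and intersection. Put

$$\kappa(u,v)=\min\{h(A)\mid v\in A,\ u\notin A\},\tag{6.2}$$

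and let $Z(R)$ be the largest tight set disjoint from $R$. By intersecting tight sets we see that, for $v\notin R$,

$$v\in Z(R)\iff\kappa(u,v)=0\ \text{ for all }u\in R.\tag{6.3}$$

If $\kappa(u,v)>0$, then $u$ and $v$ are both in $V_1+s^*$ or both in $V_2+t^*$. By (2.1) and (2.2), every exchange arc $(u,v)$ has capacity $\kappa(u,v)$. The only other pairs with $\kappa(u,v)>0$ lie in $V_1$ with $v$ unsaturated, or in $V_2$ with $u$ unsaturated. Such a pair is bypassed by $(s^*,v)$ or by $(u,t^*)$, so adding it as an arc does not change the paths from $s^*$ to $t^*$ with the fewest arcs. From now on, every pair with $\kappa(u,v)>0$ counts as an exchange arc.

By (6.1), sending $d$ units along a path adds to $h(A)$ the amount

$$d\,([u\in A]-[v\in A])\tag{6.4}$$

for each exchange arc $(u,v)$ of the path.

At the start of a *phase*, let $L$ be the distance from $s^*$ to $t^*$. Give each vertex $v$ the *label* $\ell(v)$, the smaller of $L$ and its distance from $s^*$. The labels stay fixed during the phase. Define

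$$T_{-1}=\bar V,\qquad T_i=Z(\{v\mid\ell(v)\le i\})\quad(0\le i<L),\qquad T_L=\emptyset.$$

The sets $E_i=T_{i-1}-T_i$ are called *blocks*. By (6.3), a vertex of $E_i$ has label $i$ or $i+1$. Let $U_i$ and $W_i$ be these two parts of $E_i$, and put

$$g_i(X)=h(T_i\cup X)\qquad(X\subseteq E_i).\tag{6.5}$$

An arc $(u,v)$ is *admissible* if $\ell(v)=\ell(u)+1$. An *admissible path* is a path of such arcs from $s^*$ to $t^*$.

**Lemma 7.** As long as flow is sent only along admissible paths, within their capacities, the following hold.

(i) Every $T_i$ is tight, and every arc $(u,v)$ satisfies $\ell(v)\le\ell(u)+1$.

(ii) An admissible exchange arc $(u,v)$ has $u\in U_i$ and $v\in W_i$ for some $i$. Its capacity is $\min\{g_i(X)\mid v\in X,\ u\notin X\}$.

(iii) An admissible path has at most one exchange arc in each block $E_i$, and only this arc changes $g_i$.

*Proof:* Suppose that the sets $T_i$ are tight. If $(u,v)$ is an exchange arc with $v\in E_i$, then $u\in T_{i-1}$, so $\ell(u)\ge i\ge\ell(v)-1$. Equality forces $u\in U_i$ and $v\in W_i$. Taking the union or intersection with a tight set does not increase $h$. Hence (6.2) may be restricted to $T_i\subseteq A\subseteq T_{i-1}$, which gives (ii).

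Statement (iii) and the continued tightness of the sets $T_i$ follow from (ii) and (6.4). New ordinary arcs are reversals of admissible arcs, so they satisfy (i). By (i), admissible paths have the fewest arcs, so the flow stays independent by [4, Corollary] and convexity. Q.E.D.

We now describe a way of breaking ties. Fix an order of the vertices and an order of the ordinary arcs. At the start of a phase all vertices are *live*. A *request* at a vertex $v\ne s^*$ is handled by the first of the following rules that applies.

(a) Take the first admissible ordinary arc of positive capacity that enters $v$ from a live vertex.

(b) If $v\in W_i$, take the exchange arc $(u,v)$ from the first live $u\in U_i$ for which the capacity in Lemma 7(ii) is positive.

(c) *Refuse* the request.

In (a) and (b), one unit is sent along the arc and the request passes to its initial vertex.

Requests are issued at $t^*$ one after another. A request that reaches $s^*$ has traced an admissible path. If a request would be refused at $v$, we cancel it entirely and declare $v$ *dead*. The phase ends when $t^*$ dies.

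The next lemma is the key to the upper bound. It shows that the total amounts leaving a block depend only on the numbers of requests entering it, and not on their order.

**Lemma 8.** Fix a block $E_i$, and let $u_1,\dots,u_m$ be the live vertices of $U_i$ in order. Starting from a function $g_i=g^0$, let any sequence of requests at vertices of $W_i$ be handled by (b) and (c), with no vertex dying. Let $\nu(v)$ be the number of requests so far at $v$, and put

$$\Phi(X)=g^0(X)+\nu(W_i-X).\tag{6.6}$$

Let $\beta_j$ be the number of requests passed to $u_1,\dots,u_j$. Let $Z_j$ be the largest subset of $E_i-\{u_1,\dots,u_j\}$ that is tight for the current $g_i$. Then $Z_j$ never loses an element,

$$\beta_j=\min\{\Phi(X)\mid X\subseteq E_i-\{u_1,\dots,u_j\}\},\tag{6.7}$$

and $Z_j$ is the largest minimizer in (6.7).

*Proof:* By integrality, rule (b) keeps $g_i$ nonnegative. It also keeps $g_i$ submodular and zero on $\emptyset$ and $E_i$. Fix $j$. We prove the assertions by induction on the number of requests, together with

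$$g_i(X)=\Phi(X)-\beta_j\qquad(Z_j\subseteq X\subseteq E_i-\{u_1,\dots,u_j\}).\tag{6.8}$$

All of them hold at the start. Let a request arrive at $v$, and write $Z$ for the old $Z_j$. The request adds $[v\notin X]$ to $\Phi(X)$.

Suppose that $v\notin Z$. By (6.3), the request passes to one of $u_1,\dots,u_j$, so $\beta_j$ increases by one. For the sets in (6.8), $g_i(X)$ decreases by $[v\in X]$, so the equality persists. Every old minimizer is contained in $Z$, and its value increases by one. Every other set already had value at least the old $\beta_j$ plus one. Hence (6.7) holds, and $Z$ is still a minimizer.

Suppose that $v\in Z$. The request is refused, or it passes to a vertex of $Z$, because $Z$ is tight. Then $\beta_j$ is unchanged, and neither $g_i$ nor $\Phi$ changes on supersets of $Z$. Since $\Phi$ decreases nowhere, (6.7) holds and $Z$ is again a minimizer.

In both cases $Z$ remains tight, and (6.8) holds on its supersets. The new largest tight set and the new largest minimizer both contain $Z$, so they coincide by (6.8). Q.E.D.

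For a live vertex $u=u_j$ we write $Z_u$ and $\beta_u$ for $Z_j$ and $\beta_j$. A death only removes a constraint from the definition of $Z_u$. Hence $Z_u$ never loses an element during the phase, as long as $u$ lives. By (6.3), rule (b) chooses the first live $u$ with $v\notin Z_u$.

**Lemma 9.** If consecutive requests that trace the same path are grouped together, the process above is a run. It has at most $n+1$ phases, each with $O(n^2)$ steps.

*Proof:* Let a request trace a path whose least capacity is $d$. By Lemma 7, the path has the fewest arcs, and each of its arcs loses exactly one unit of capacity. The alternatives that were passed over remain unavailable, because admissible ordinary arcs never gain capacity and the sets $Z_u$ never shrink. So the path is traced exactly $d$ times in succession, which is one step of Algorithm (I').

Such a step exhausts an admissible ordinary arc, or brings $v$ into $Z_u$ for one of its exchange arcs $(u,v)$. This can happen $O(n^2)$ times in a phase.

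For the same reasons, no admissible arc ever leads from a live vertex to a dead one. Since $s^*$ stays live, no admissible path remains when $t^*$ dies. By Lemma 7(i), the distance from $s^*$ to $t^*$ then exceeds $L$. A finite distance is at most $n+1$. Q.E.D.

## 7. Algorithm

Assume that the data are at most $K$, where $K\ge2$. The deaths divide a phase into at most $n+1$ *epochs*.

At the start of an epoch, imagine that $\theta$ requests are issued with the live set frozen. A refused request is simply dropped, and the units it has already sent are not cancelled. This imagined process acts only on the ordinary capacities and the functions $g_i$. It agrees with the real process until the first refusal, and Lemma 8 applies to it for every $\theta$. Its *state* at time $\theta$ consists of the amounts sent along the ordinary arcs, the numbers $\beta_u(\theta)$ and the sets $Z_u(\theta)$.

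A state can be computed without following the individual requests. We work downward through the labels, starting with $\theta$ requests at $t^*$. Suppose that we know how many requests reach each vertex of label $i+1$. At each such vertex the earliest requests fill the ordinary arcs in order, by rule (a). The remaining requests give $\nu(v)$ if $v\in W_i$, and are refused otherwise. Lemma 8 then gives $\beta_j$ and $Z_j$, and the block passes $\beta_j-\beta_{j-1}$ requests to $u_j$, where $\beta_0=0$. We now know the numbers of requests at label $i$. A refusal has occurred exactly when fewer than $\theta$ requests reach $s^*$.

*Algorithm for producing a run*

1° Compute the labels and blocks of the current flow, which is initially zero. If $t^*$ cannot be reached, stop. Otherwise make all vertices live.

2° Begin an epoch. By binary search, find the largest $\theta^*\le K$ such that none of the first $\theta^*$ requests is refused. Compute the states at $0$ and $\theta^*$.

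3° By bisecting $[0,\theta^*]$, find the time at which each $v\in Z_u(\theta^*)-Z_u(0)$ enters $Z_u$, for every live $u$ in the sets $U_i$.

4° Output the steps of the epoch and update the flow. Declare dead the vertex at which the next request is refused. If it is $t^*$, go to 1°; otherwise go to 2°.

The next request in 4° is indeed refused, because the flow value cannot exceed $K$.

By a *minimization* we mean finding the largest minimizer, and its value, of $h$ or $\Phi$ over an interval $\{X\mid Y\subseteq X\subseteq Y'\}$. Its *size* is $1+|Y'-Y|$.

**Theorem 3.** For integer data at most $K$, the algorithm produces a run by minimizations of total size $O(n^3\log n\log K)$. Its other work is polynomial in $n$ and $\log K$ and uses no evaluations. Consequently, there is a deterministic implementation making

$$O(\varphi\,n^3\log n\log K)\ \text{ evaluations},\qquad \varphi=\max_{1\le m\le n+2}\frac{\mu(m,\,15(n+2)^3K)}{m}.\tag{7.1}$$

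In particular, $O(n^4\log^2n\log K)$ evaluations suffice.

*Proof:* By Lemma 9, it is enough to carry out one phase with total size $O(n^2\log n\log K)$.

*Step 1°.* By (6.3), each level of a breadth-first search takes one minimization, which also yields $T_i$. The total size is $O(n^2)$.

*Step 2°.* In a block, the sets $Z_j$ at a given time satisfy

$$E_i=Z_0\supseteq Z_1\supseteq\dots\supseteq Z_m\supseteq Z_{m+1}=\emptyset,$$

where the two ends are conventions. We find them by bisecting the range of indices. If $Z_{j'}$ and $Z_{j''}$ are known and $j$ is the middle index, then $Z_j$ and $\beta_j$ come from minimizing $\Phi$ over

$$Z_{j''}\subseteq X\subseteq Z_{j'}-\{u_1,\dots,u_j\}.$$

At each depth of the recursion, the sets $Z_{j'}-Z_{j''}$ are disjoint. A block therefore takes total size $O(|E_i|\log n)$, and a state takes $O(n\log n)$. There are $O(\log K)$ states in each of at most $n+1$ epochs.

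*Step 3°.* Suppose that the states at $\theta_1<\theta_2$ are known. We stop if $\theta_2=\theta_1+1$, or if $Z_u(\theta_1)=Z_u(\theta_2)$ for all $u$. Otherwise we compute the state at the midpoint, again downward through the labels, and treat both halves.

If $Z_u(\theta_1)=Z_u(\theta_2)$, then $Z_u$ is the same set at the midpoint. Its value under $g^0$ is known from the state at $\theta_1$, so $\beta_u=\Phi(Z_u)$ needs no evaluation. For every other $u$, we minimize $\Phi$ over

$$Z_u(\theta_1)\subseteq X\subseteq Z_u(\theta_2).$$

At each of the $O(\log K)$ depths, the total size is at most $2\sum_u|Z_u(\theta^*)-Z_u(0)|$. This also bounds the number of midpoints at that depth. Since the sets $Z_u$ never shrink during the phase, these sums add up to $O(n^2)$ over all its epochs.

*Step 4°.* At a time $\theta$, the ordinary capacities and the sets $Z_u(\theta)$ determine the path of the next request, or the vertex where it is refused. By the proof of Lemma 9, a path is used until one of its ordinary arcs is exhausted or $v$ enters $Z_u$ for one of its exchange arcs $(u,v)$. The entry times are known from 3°, so no evaluation is needed.

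This proves the first two assertions. The functions minimized have values in $\{0,\dots,3K\}$, and each value costs at most two rank evaluations. Lemma 1 now gives (7.1), and (2.3) gives $\varphi=O(n\log n)$. Q.E.D.

Let $\sigma$ be the infimum of the numbers $a$ such that $\mu(m,m^c)=O(m^a)$ for every fixed positive integer $c$. By (5.2) and (2.3), $1\le\sigma\le2$.

**Theorem 4.** Let $\tau$ be the infimum of the numbers $a$ such that, for every fixed $c$, some deterministic implementation makes $O(n^a)$ evaluations on all networks with $n$ vertices and integer data at most $n^c$. Then

$$\tau=\sigma+2.$$

*Proof:* The networks of $\mathcal N(k,k^c)$ have polynomially bounded data, so Theorem 1 gives $\tau\ge\sigma+2$.

For the converse, fix $c$ and $\varepsilon>0$, and take $K=n^c$ in (7.1). If $m\ge n^\varepsilon$, then $15(n+2)^3K$ is at most a fixed power of $m$, so the ratio in (7.1) is $O(m^{\sigma-1+\varepsilon})$. If $m<n^\varepsilon$, the ratio is $O(n^{2\varepsilon})$ by (2.3). Hence $\varphi=O(n^{\sigma-1+2\varepsilon})$, and Theorem 3 gives $\tau\le\sigma+2+2\varepsilon$. Q.E.D.

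Although $\sigma$ is not known, the three tasks in Section 1 are separated unconditionally. For deterministic procedures and polynomially bounded integer data, the flow value takes $O(n^2\log n)$ evaluations. A run takes between $\Omega(n^3)$ and $O(n^4\log^3n)$, and a run with its auxiliary networks takes $\Omega(n^5)$.

The lower bounds concern runs with the full step length prescribed in [4]. They do not apply to methods that take shorter steps or avoid exchange capacities (cf. [3]). Indeed, the final flow in the networks of Section 4 does not depend on the functions $F_S$. We have not determined whether the logarithmic factors in Theorem 3 can be removed, or whether a bound with the same power of $n$ holds for real data.
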